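# THE COMMUNICATION COMPLEXITY OF APPROXIMATING A FIXED POINT IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ map the $n$-cube into itself with Lipschitz constant $K$ in the maximum norm, where $n$ and $K>1$ are fixed. Suppose that the components of $f$ are divided among two or more parties, who exchange bits in order to find an $\varepsilon$-fixed point. For $n\ge3$ we show that there are just two cases. If one party holds $n-1$ components, the deterministic cost is $\Theta(\log^2(1/\varepsilon))$. For every other division the cost is $\Theta(\varepsilon^{1-n})$, with or without randomization. The latter bound also holds, for every fixed $n\ge2$, when $f$ is the mean or the composition of two such mappings held by two parties.

**Key Words:** Brouwer's fixed point theorem, communication complexity, integer labelling, switching networks

## 1. INTRODUCTION

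The 2-ray method, whose integer labelling version is due to Yamamoto [18], treats the equations $f_j(x)=x_j$ one after another. Its last stage follows a curve determined by the first $n-1$ equations, and the last equation only decides where to stop. Remark 4.4 of [18] uses this nested structure to save evaluations of the later components. This raises the question of how far the equations of a fixed point problem can be handled separately. We make the question precise by giving the equations to different parties, allowing each party unlimited computation, and counting the bits they exchange.

When $f$ is accessible only through evaluations, the cost of an $\varepsilon$-fixed point in fixed dimension $n\ge2$ is $\Theta(\varepsilon^{1-n})$, by the work of Hirsch, Papadimitriou and Vavasis [11], Chen and Deng [4], and Chen and Teng [5]. Less is known about communication. Roughgarden and Weinstein [17] proved a deterministic lower bound, exponential in $n$, for the composition of two mappings. Ganor, Karthik C. S. and Pálvölgyi [6] proved randomized bounds $2^{\Omega(n)}$ at constant precision for the composition, the mean, and the division of the components into two halves. For a two-party form of Sperner's lemma they gave a polylogarithmic protocol up to dimension four and a polynomial lower bound in large dimension. These results do not determine the exponent of $1/\varepsilon$ in a given dimension.

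The purpose of this paper is to determine it. We fix $n$ and a Lipschitz constant $K>1$, and prove the following.

- If no party holds more than $n-2$ equations, then $\Theta(\varepsilon^{1-n})$ bits are necessary and sufficient, even with randomization.
- If one party holds $n-1$ equations and $n\ge3$, then the deterministic cost is $\Theta(\log^2(1/\varepsilon))$.
- The mean and the composition cost $\Theta(\varepsilon^{1-n})$ bits for every $n\ge2$, even with randomization.

Thus the division used in the last stage of the 2-ray method is the only one that helps. For instance, three parties holding one equation each in three unknowns need $\Theta(\varepsilon^{-2})$ bits, whereas $O(\log^2(1/\varepsilon))$ bits suffice as soon as any two of them merge. Our constants depend on $n$, so the results do not replace those of [6, 17] for growing dimension. For two equations in two unknowns we give only the upper bound $O(\log^2(1/\varepsilon))$.

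The upper bounds use known methods: bisection by parity, as in [4], and the path protocol of Karchmer and Wigderson [13], which also underlies the protocol of [6]. Our main lower bound hides a known solution among solutions created by a set intersection. This device goes back to Raz and Wigderson [16]; see also Göös and Pitassi [7]. Göös and Rubinstein [8] obtained a nearly linear communication bound for finding the end of a path in a suitable graph. Hollender and Rubinstein [12] used paths whose edges are those common to all parties, and the representation of paths by tubes comes from [11]. We add two ingredients. The first is a second moment estimate for the Beneš network, which loses only a constant factor. The second is a topological construction of a switch, which uses no extra dimension.

In Section 2 we define the problems, and in Section 3 we give two protocols. In Section 4 we prove a lower bound for a problem on networks. In Section 5 we construct wires and switches, and in Section 6 we assemble them into a mapping. The main theorems are proved in Section 7. Section 8 gives applications to function evaluations and to Sperner's lemma.

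We use the following notation.

- $I(k)=\{1,\dots,k\}$, $C^n=[-1,1]^n$, and $d=n-1$.
- $\|\cdot\|$ is the maximum norm, to which all Lipschitz constants refer.
- $e=(1,\dots,1)\in R^n$, and $e^1,\dots,e^d$ are the unit vectors of $R^d$.
- A point of $R^n$ is also written $(y,t)$, with $y\in R^d$ and $t\in R$.
- $\operatorname{bd}X$ is the boundary of $X$.

All constants may depend on $n$ and $K$. Asymptotic statements about $\varepsilon$ refer to $\varepsilon\to0$.

## 2. THE PROBLEMS AND THE LABELLING FUNCTION

Fix $n\ge2$ and $K>1$, and let $\mathcal F$ be the set of $K$-Lipschitz mappings of $C^n$ into itself. A point $x\in C^n$ is an *$\varepsilon$-fixed point* of $f$ if $\|x-f(x)\|\le\varepsilon$.

**Definition 2.1.** In each of the following problems the parties must find an $\varepsilon$-fixed point of $f$.

(P) *Partition.* A partition of $I(n)$ into nonempty sets $P_1,\dots,P_p$, with $p\ge2$, is fixed. Party $i$ is given the components $f_j$, $j\in P_i$, of a mapping $f\in\mathcal F$.

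(M) *Mean.* Two parties are given $f^1,f^2\in\mathcal F$ respectively, and $f=(f^1+f^2)/2$.

(C) *Composition.* Two parties are given $f^1,f^2\in\mathcal F$ respectively, and $f=f^1\circ f^2$.

In a *protocol* the parties write bits on a common board, whose contents determine the next writer and, at the end, the answer. The *cost* is the largest number of bits written. A *randomized* protocol also has public random bits, and must be correct with probability at least $2/3$ on every input. The *complexity* of a problem is the least cost of a protocol for it.

In all three problems $f$ is $K^2$-Lipschitz. Let $N$ be a power of two and $\delta=2/N$. Divide $C^n$ into cubes of side $\delta$, and take Kuhn's triangulation of this grid. Suppose that each vertex $x$ is assigned a point $g(x)\in C^n$ with $\|g(x)-f(x)\|\le K\delta$. As in [18], define
$$L_k(x)=\min\big(\{j\in I(k):x_j\ge g_j(x),\ x_j\ne-1\}\cup\{n+1\}\big).$$
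A simplex is *$k$-complete* if $L_k$ takes all the values $1,\dots,k,n+1$ on its vertices.

**Lemma 2.2.**

(a) Every point $x$ of a $k$-complete simplex satisfies $|x_j-f_j(x)|\le3K^2\delta$ for $j\in I(k)$.

(b) The number of $n$-complete simplices is odd.

(c) The parity of the number of $n$-complete simplices in a box of the grid is determined by the values of $L_n$ on the boundary of the box.

*Proof.* A vertex $u$ with label $j$ has $u_j\ge g_j(u)$, and a vertex $v$ with label $n+1$ has $v_j\le g_j(v)$. Hence $|x_j-f_j(x)|\le(1+K^2+K)\delta$, which gives (a). Assertion (b) is Kuhn's cubical Sperner lemma [14]; it also follows from Theorem 3.8 and Lemma 3.10 of [18]. For (c), an $n$-simplex has an odd number of facets labelled $1,\dots,n$ exactly when it is $n$-complete, and each interior facet belongs to two simplices. Q.E.D.

## 3. TWO PROTOCOLS

In this section $N$ is the least power of two with $3K^2\delta\le\varepsilon$.

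**Theorem 3.1.** Each of (P), (M) and (C) has a deterministic protocol of cost $O(\varepsilon^{1-n})$.

*Proof.* The parties maintain a box containing an odd number of $n$-complete simplices.

*Step 0.* Let $B=C^n$.

*Step 1.* If $B$ is one cube of the grid, announce its labels and return a vertex of an $n$-complete simplex.

*Step 2.* Halve a longest side of $B$, and announce the labels on the boundary of one half. Replace $B$ by the half with odd parity, and go to Step 1.

The answer is correct by Lemma 2.2. In (P) we take $g=f$, and a label costs $n$ bits.

In (M) and (C), let $g$ be obtained by replacing $f^2(x)$ with a nearest grid point. Party 2 sends these grid points along a spanning tree of the boundary grid. The first costs $O(\log N)$ bits, and each later one costs $O(1)$ bits because $f^2$ is Lipschitz. Party 1 then announces the labels.

The sides of $B$ are halved every $n$ steps. Hence the total cost is $O(N^{n-1}+\log^2N)$. Q.E.D.

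**Theorem 3.2.** If one party holds $n-1$ components, then (P) has a deterministic protocol of cost $O(\log^2(1/\varepsilon))$. It evaluates the remaining component $O(\log(1/\varepsilon))$ times.

*Proof.* We may assume that $P_1=I(n-1)$. Take $g=f$, so that party 1 knows $L_{n-1}$. Each $n$-simplex has zero or two $(n-1)$-complete facets. For $j<n$, the face $x_j=-1$ of $C^n$ lacks the label $j$, and the face $x_j=1$ lacks the label $n+1$. The face $x_n=-1$ contains an odd number of $(n-1)$-complete facets, by Kuhn's lemma in dimension $n-1$. Therefore some chain of such facets joins the face $x_n=-1$ to the face $x_n=1$.

Party 1 chooses such a chain and one vertex from each of its facets. This gives points $x^0,\dots,x^r$, with $r=O(N^n)$ and $\|x^a-x^{a+1}\|\le\delta$. All of them satisfy the first $n-1$ equations within $\varepsilon$. Moreover $x^0_n\le f_n(x^0)$ and $x^r_n\ge f_n(x^r)$.

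The parties now bisect the sequence: party 1 names its middle point, and party 2 answers with the sign of $x_n-f_n(x)$. After $O(\log N)$ such exchanges, of $O(\log N)$ bits each, they have two consecutive points with weakly opposite signs. Either is an $\varepsilon$-fixed point. Q.E.D.

## 4. LOOSE ENDS IN A SWITCHING NETWORK

A *switch* has two incoming and two outgoing links. It can be set in two ways, corresponding to the two bijections between these pairs.

The Beneš network $B_\nu$ [3] has $W=2^\nu$ inputs and $W$ outputs. The network $B_0$ is a single link. The network $B_\nu$ consists of two copies of $B_{\nu-1}$, together with $W/2$ entrance switches and $W/2$ exit switches. Entrance switch $a$ receives two inputs of $B_\nu$ and feeds input $a$ of both copies. Exit switch $b$ receives output $b$ of both copies and feeds two outputs of $B_\nu$.

Equivalently, there are $2\nu$ layers of switches acting on the positions $\{0,1\}^\nu$. Successive layers pair the positions that differ only in digit $\nu,\dots,1,1,\dots,\nu$.

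A *setting* of all switches divides the links into $W$ *routes*, each from an input to an output. Under a uniformly random setting, the route from any given input ends at a uniformly random output.

**Definition 4.1.** An instance of the *loose end problem* for $p\ge2$ parties consists of:

(i) a setting of $B_\nu$;

(ii) for each route, a set of *owners*, which either has at most one element or equals $I(p)$; in the latter case the route is *common*;

(iii) a set $S$ of inputs of common routes and a set $S'$ of outputs of common routes, with $|S|=|S'|+1$.

Party $i$ is given $S$, $S'$, and the set $O_i$ of links on the routes it owns. It is not given the setting. The parties must find a *loose end*, that is, an input of a common route outside $S$ or an output of a common route outside $S'$.

A loose end always exists. The loose ends are determined by the parties' data, since $\bigcap_iO_i$ is the set of links of the common routes.

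Where two common routes meet, these data do not reveal how the switch is set. The next lemma measures the resulting uncertainty.

Choose a uniformly random setting. Independently, let $R$ contain each input independently with probability $3/4$. Let $O$ be the set of links on the routes starting in $R$, and call these links *occupied*. For $u\in R$, consider the walk from $u$ that leaves each switch by a uniformly chosen occupied link. Let $M(u,w)$ be the probability that it ends at $w$. Put $M(u,w)=0$ for $u\notin R$.

Given $O$, the switches with two occupied incoming links are still set uniformly and independently. Hence, for $u\in R$, $M(u,\cdot)$ is the conditional law of the end of the route from $u$. In particular,
$$E\,M(u,w)=\frac{3}{4W}.\tag{4.1}$$

**Lemma 4.2.** For every $\nu$, the number $V_\nu=E\sum_{u,w}M(u,w)^2$ is at most $9/4$.

*Proof.* We have $V_0=3/4$. Let $\nu\ge1$. The links leaving the entrance switches are again occupied independently with probability $3/4$. Hence the two subnetworks carry independent copies of the experiment for $B_{\nu-1}$. Let $M'$ and $M''$ be their matrices.

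Let $k_a$ and $l_b$ be the numbers of occupied routes through entrance switch $a$ and exit switch $b$. If $u$ is an occupied input at $a$ and $w$ is an occupied output at $b$, then
$$M(u,w)=\frac{M'(a,b)+M''(a,b)}{k_al_b}.$$
There are $k_al_b$ such pairs. Omitting the terms with $k_al_b=0$, we obtain
$$\sum_{u,w}M(u,w)^2=\sum_{a,b}\frac{(M'(a,b)+M''(a,b))^2}{k_al_b}.\tag{4.2}$$

If $M'(a,b)>0$, then $k_a=1+\xi$ and $l_b=1+\eta$, where $\xi$ and $\eta$ indicate whether input $a$ and output $b$ of the second subnetwork are occupied. The pair $(\xi,\eta)$ is independent of $M'$, and each of its members equals 1 with probability $3/4$. By the Cauchy–Schwarz inequality,
$$E\frac1{(1+\xi)(1+\eta)}\le\frac14+\frac34\cdot\frac14=\frac7{16}.$$
Thus the terms $M'(a,b)^2$ contribute at most $\frac7{16}V_{\nu-1}$ to the expectation of (4.2). The same holds for the terms $M''(a,b)^2$.

If $M'(a,b)M''(a,b)>0$, then $k_al_b=4$. By independence and (4.1), the mixed terms contribute $\frac24(\frac34)^2=\frac9{32}$. Therefore
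$$V_\nu\le\tfrac78V_{\nu-1}+\tfrac9{32},$$
and the lemma follows by induction. Q.E.D.

**Lemma 4.3.** Let $\mu$ be a probability vector on $r\ge72$ points with $r\sum_a\mu_a^2\le9$. Then
$$\frac1{r-1}\sum_{a<b}\min\{\mu_a,\mu_b\}\ge\frac1{10368}.$$

*Proof.* The set $H=\{a:\mu_a\ge1/(2r)\}$ has mass at least $1/2$. By the Cauchy–Schwarz inequality, $|H|\ge r/36\ge2$. There are at least $|H|^2/4$ pairs in $H$, so the left side is at least $|H|^2/(8r^2)$. Q.E.D.

We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar [2]. Suppose that $p$ parties hold sets $X_1,\dots,X_p\subset I(\kappa)$. They are promised that the sets either are pairwise disjoint, or have one element common to all and are otherwise pairwise disjoint. Then the randomized complexity of deciding which case holds is $\Omega(\kappa/p^2)$.

**Theorem 4.4.** For fixed $p\ge2$, the randomized complexity of the loose end problem is $\Omega(W)$.

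*Proof.* Let $W\ge256$ and $\kappa=W/8$, and take a protocol for the loose end problem. Parties holding $X_1,\dots,X_p$ as above perform the following trial, with all random choices public.

*Step 1.* Draw $r$ from the binomial distribution with parameters $W$ and $3/4$. The trial fails unless $W/2\le r\le7W/8$.

*Step 2.* Draw uniformly a set $S$ of $r-1$ inputs, an injection $\phi$ of $I(\kappa)$ into the other inputs, and a setting. The routes from $S$ are common. The route from $\phi(j)$ is owned by the parties $i$ with $j\in X_i$. The remaining routes have no owner.

*Step 3.* Draw $v$ uniformly from the outputs of the routes starting in $S$. Let $S'$ consist of the other $r-2$ outputs of these routes.

*Step 4.* Run the protocol on the data $(O_i,S,S')$, with fresh random bits. If its answer is an end of the route from some $\phi(j)$, each party says whether $j\in X_i$. The trial succeeds if all say yes.

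Each party can form its data without communication. If the sets are disjoint, the trial never succeeds.

Suppose that $j$ is the common element. Let $u=\phi(j)$, and let $w$ be the end of the route from $u$. The loose ends are exactly $u$, $v$ and $w$. The trial succeeds if the answer is $u$ or $w$.

Given $r$, the set $R=S\cup\{u\}$ is a uniformly random set of $r$ inputs, and $u$ is uniform in $R$. Thus, apart from the failure in Step 1, the common routes are distributed as in Lemma 4.2. Put $\mu=M(u,\cdot)$. Averaging over $u\in R$ gives
$$E\Big[r\sum_a\mu_a^2\ ;\ \text{Step 1 is passed}\Big]\le\frac94.$$
Step 1 fails with probability at most $12/W$, by Chebyshev's inequality. By Markov's inequality, with probability at least $1/2$ Step 1 is passed and $r\sum_a\mu_a^2\le9$.

Now condition on $(O_1,\dots,O_p,u)$. This restricts each switch separately, and does not restrict a switch at which two common routes meet. Hence $w$ has law $\mu$. For distinct outputs $a,b$ of common routes we therefore have
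$$\Pr[w=a,\ v=b\mid O_1,\dots,O_p,u]=\frac{\mu_a}{r-1}.$$
The events $(w,v)=(a,b)$ and $(w,v)=(b,a)$ give the same set $S'$, and so the protocol receives identical data in both. Every correct answer makes the trial succeed in at least one of these two events. The conditional probability of success is consequently at least
$$\frac23\cdot\frac1{r-1}\sum_{a<b}\min\{\mu_a,\mu_b\}.$$

By Lemma 4.3, a trial succeeds with probability at least $2^{-15}$. A constant number of trials thus decides the disjointness problem, and the theorem follows from [2]. Q.E.D.

## 5. WIRES AND SWITCHES

Fix a partition $P_1,\dots,P_p$ of $I(n)$ into nonempty sets, with $p\ge2$. For problems (M) and (C), take any partition into two sets. Let $\pi_i:R^n\to R^n$ replace the coordinates outside $P_i$ by zero.

Choose a linear isomorphism $\ell$ of $R^d$ onto $\{x\in R^n:\sum_jx_j=0\}$ such that each vector $\ell(e^a)$ has pairwise distinct coordinates. A generic isomorphism has this property. After scaling, we may assume that $\|\ell(y)\|\ge40\|y\|$. The *wire* is the mapping $\tau:R^d\to R^n$ given by
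$$\tau_j(y)=\min\{1,\ \ell_j(y)+2\|\ell(y)\|-1\}.$$
To *place a wire* on a unit cube with centre $z$ is to use the mapping $\tau(y-z)$ on that cube.

**Lemma 5.1.** After replacing $y_1$ by $-y_1$ in $\ell$ if necessary, the following hold.

(a) $\tau$ has no zero, and $\tau(y)=e$ for $\|y\|\ge1/20$.

(b) Let a zero-free mapping on the boundary of a box in $R^d\times R$ equal $e$ on a unit cube of the top or bottom face. Placing a wire on that cube changes the degree by $-1$ on the top face and by $+1$ on the bottom face.

(c) For $j\ne k$, the set $\{y:\tau_j(y)=\tau_k(y)=0\}$ is a compact polyhedron of dimension at most $d-2$. No two of its points differ by a nonzero multiple of a unit vector $e^a$.

*Proof.* If $\|y\|\ge1/20$, then $\|\ell(y)\|\ge2$, and so $\tau(y)=e$. If $\tau(y)=-\lambda e$ with $\lambda\ge0$, then the coordinates of $\ell(y)$ are all equal. Hence $y=0$ and $\lambda=1$. This proves (a).

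It also shows that placing a wire creates exactly one new preimage of the ray through $-e$. Near $y=0$, the orthogonal projection of $\tau$ onto $e^\perp$ is the isomorphism $\ell$. So the degree changes by $\pm1$, with opposite signs on opposite faces. Reflecting $y_1$ reverses both signs, which gives (b).

On the set in (c) we have $\ell_j(y)=\ell_k(y)$ and $\ell_j(y)+2\|\ell(y)\|=1$. The first equation defines a hyperplane through the origin that contains no $e^a$. The second defines the boundary of a convex polytope with the origin in its interior. Both assertions follow. Q.E.D.

Let $U_1,U_2$ be unit cubes in $R^d$ with centres $z^1$ and $z^2=z^1+e^a$, and let $Q=(U_1\cup U_2)\times[0,1]$.

A *state* is a pair $s=(s^-,s^+)$ of subsets of $\{1,2\}$ of equal size. There are six states: the *empty* state, the *full* state, and four *simple* states $jk=(\{j\},\{k\})$. Define $b^s:\operatorname{bd}Q\to R^n$ by placing wires on $U_j\times\{0\}$ for $j\in s^-$ and on $U_k\times\{1\}$ for $k\in s^+$, and by using the value $e$ elsewhere. By Lemma 5.1, $b^s$ is zero-free and has degree zero.

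A tuple of states $(s_1,\dots,s_p)$ is *admissible* if it arises as follows. Choose one of the pairs $\{11,22\}$ and $\{12,21\}$. Give each of its two members a set of owners that equals $I(p)$ or has at most one element. Let $s_i$ be the union of the simple states owned by $i$.

**Definition 5.2.** A *kit* is a family of Lipschitz mappings $G^{i,s}:Q\to R^n$, given for each direction $a\in I(d)$, such that

(i) $G^{i,s}=\pi_ib^s$ on $\operatorname{bd}Q$;

(ii) $\sum_iG^{i,s_i}$ has no zero whenever $(s_1,\dots,s_p)$ is admissible.

The kit is *separated* if $\pi_iG^{i,s}=G^{i,s}$ for all $i$ and $s$.

It suffices to construct continuous mappings with these properties. Indeed, their components can be approximated uniformly by Lipschitz functions with the same boundary values, zero components being left zero. Condition (ii) is preserved, by compactness.

**Lemma 5.3.** If $|P_i|\le n-2$ for every $i$, then a separated kit exists.

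*Proof.* We construct extensions $G^s$ of $b^s$ and put $G^{i,s}=\pi_iG^s$. For the empty state take the constant $e$.

Since $d\ge2$, there is a direction $a'\ne a$. Put $\gamma_{11}(t)=z^1$ and $\gamma_{22}(t)=z^2$. Let $\gamma_{12}$ be the piecewise linear curve that passes through
$$z^1,\quad z^1+\tfrac14e^a,\quad z^1+\tfrac12e^a+\tfrac14e^{a'},\quad z^1+\tfrac34e^a,\quad z^2$$
at the times $0,\frac14,\frac12,\frac34,1$, and put $\gamma_{21}=z^1+z^2-\gamma_{12}$. For each simple state $\alpha$ define
$$G^\alpha(y,t)=\tau(y-\gamma_\alpha(t)).$$
This is a zero-free extension of $b^\alpha$. At every time, the difference of two of the four curves either is a multiple of $e^a$ or has norm at least $1/4$. For the pairs $\{11,22\}$ and $\{12,21\}$ it always has norm at least $1/4$.

We next construct the mapping for the full state. Let
$$Z_i^\alpha=\{x\in Q:G^\alpha_j(x)=0\text{ for all }j\notin P_i\},$$
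and let $Z$ be the union of these sets over all $i$ and all simple $\alpha$. At least two indices lie outside each $P_i$. By Lemma 5.1(c), $Z$ is a compact polyhedron of dimension at most $n-2$.

Suppose that $(y,t)\in Z_i^\alpha\cap Z_i^\beta$. Then $\|\gamma_\alpha(t)-\gamma_\beta(t)\|\le1/10$, so this difference is a multiple of $e^a$. By Lemma 5.1(c) it is zero. Hence $G^\alpha=G^\beta$ on $Z_i^\alpha\cap Z_i^\beta$. Also $G^\alpha=b^{\rm full}$ on $Z_i^\alpha\cap\operatorname{bd}Q$.

Applying Tietze's theorem to each component, we obtain a continuous $H:Q\to R^n$ such that
$$H=b^{\rm full}\ \text{ on }\operatorname{bd}Q,\qquad \pi_iH=\pi_iG^\alpha\ \text{ on }Z_i^\alpha.$$
Since $G^\alpha$ has no zero, $\pi_iG^\alpha\ne0$ on $Z_i^\alpha$. Thus $H$ has no zero on $\operatorname{bd}Q\cup Z$.

As $b^{\rm full}$ has degree zero, it has a zero-free extension $H'$ to $Q$. Triangulate $Q$ so that $Z$ is a subcomplex. The space $R^n\setminus\{0\}$ is $(n-2)$-connected and $\dim Z\le n-2$. Therefore the restrictions of $H$ and $H'$ to $\operatorname{bd}Q\cup Z$ are homotopic in $R^n\setminus\{0\}$, relative to $\operatorname{bd}Q$. By the homotopy extension property, the restriction of $H$ has a zero-free extension to $Q$. We take this extension as $G^{\rm full}$.

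It remains to check condition (ii). There are three cases.

- Both simple states are owned by everyone. Then the sum is $G^{\rm full}$, which has no zero.
- Exactly one of them, $\alpha$, is owned by everyone. Then all parties have state $\alpha$, except possibly one party $i$ with the full state. Without such a party the sum is $G^\alpha$. With such a party, a zero of the sum would lie in $Z_i^\alpha$, where $\pi_iG^{\rm full}=\pi_iG^\alpha\ne0$.
- Neither is owned by everyone. Then either some party has the empty state, or $p=2$ and the parties have simple states whose curves stay at least $1/4$ apart. In both situations, at each point some component of the sum equals 1.

Q.E.D.

**Lemma 5.4.** If $p=2$, then a kit exists for every $n\ge2$.

*Proof.* Let $\mathcal A$ be the space of families $(v_s,w_s)_s$ of vectors in $R^n$, indexed by the states, such that $v_s+w_{s'}\ne0$ for every admissible pair $(s,s')$. The prescribed boundary values $v_s=\pi_1b^s$ and $w_s=\pi_2b^s$ define a mapping $\psi:\operatorname{bd}Q\to\mathcal A$. We have to show that $\psi$ is null-homotopic.

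For an admissible pair, $\pi_1b^s+\pi_2b^{s'}$ is a wire on each end cube used by both parties. On each other end cube it has a component identically equal to 1, so it can be deformed linearly to $e$ there. The top and the bottom have equally many cubes of the first kind. Hence this mapping has degree zero.

The space $\mathcal A$ is the complement of the linear subspaces $\{v_s+w_{s'}=0\}$, each of codimension $n$. They correspond to the edges of a bipartite graph, which has no cycle of length less than four. So any two of them meet in codimension $2n$, and any three in codimension $3n$.

Let $\mathcal B$ be the complement of all the pairwise intersections. By general position $\mathcal B$ is $(2n-2)$-connected, and therefore $H_{n-1}(\mathcal A)\cong H_n(\mathcal B,\mathcal A)$. The set $\mathcal B\setminus\mathcal A$ is a disjoint union of connected, relatively closed submanifolds with trivial normal bundles, one for each admissible pair. By the Thom isomorphism, $H_{n-1}(\mathcal A)$ is freely generated by small spheres linking these submanifolds. The coordinates of a class are the degrees of the mappings $v_s+w_{s'}$ on it. Thus $\psi$ is null-homologous.

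If $n\ge3$, then $\mathcal A$ is $(n-2)$-connected by general position, and Hurewicz's theorem shows that $\psi$ is null-homotopic.

If $n=2$, then $\mathcal A$ is the complement of complex hyperplanes, any three of which are independent. By the Zariski–Lefschetz theorem [9], it has the same fundamental group as its section by a generic complex affine plane. That section is the complement of lines in general position, whose fundamental group is abelian [10]; see also [15]. Hence the null-homologous loop $\psi$ is null-homotopic. Q.E.D.

## 6. THE MAPPING INDUCED BY A NETWORK

**Lemma 6.1.** Suppose that a kit exists. There are constants $c,\Lambda>0$ with the following property. For each power of two $m\ge2$ there is a cube $\Omega=[-2,D]^n$, with $D=O(m)$, on which party $i$ can construct a mapping $F^i:\Omega\to R^n$ from its data in the loose end problem with $W=m^d$. These mappings satisfy:

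(i) $F^i$ is $\Lambda$-Lipschitz and $\|F^i\|\le\Lambda$; if the kit is separated, then $\pi_iF^i=F^i$;

(ii) $F^i_j\le0$ on the face $x_j=-2$, and $F^i_j\ge0$ on the face $x_j=D$;

(iii) for $F=\sum_iF^i$, every point $x$ with $\|F(x)\|<c$ determines a loose end, by a rule independent of the instance.

*Proof.* We first lay out the network on a grid. We then define the mappings over the layout, and finally extend them to $\Omega$.

*The layout.* The *sites* are the points of $\{0,\dots,m\}^d$, and site $z$ has the cube $U_z=z+[0,1]^d$. In a *round*, disjoint pairs of neighbouring sites are connected by switches. We use the following facts from [1]. Every permutation of a path with $k$ sites can be carried out in $k$ rounds of exchanges, and every permutation of our grid in $O(m)$ rounds.

Identify the positions of the Beneš network with the sites in $\{1,\dots,m\}^d$, using the binary digits of the numbers $z_a-1$. A layer acting on a digit of weight $2^j$ pairs sites within disjoint segments of $2^{j+1}$ sites. We carry out this layer by permuting each segment so that partners become neighbours, applying one round of switches, and undoing the permutation. This takes at most $2^{j+2}+1$ rounds. Each digit occurs twice, so the whole network takes $O(m)$ rounds.

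Each party now has a set of occupied sites, which changes in four phases.

1. Rounds of exchanges carry $S'\cup\{0\}$ to $S$. They are chosen by a fixed rule from $S$ and $S'$ alone.
2. In one step, party $i$ enlarges $S$ to the set of all inputs in $O_i$.
3. The rounds representing the network are performed. The sites occupied by party $i$ are determined throughout by $O_i$.
4. In one step, party $i$ reduces the set of all outputs in $O_i$ to $S'$.

After adding idle rounds to phase 1, the total number of steps is a fixed $T=O(m)$. Put $q=m+1$ and $D=T+2q$. The steps occupy the successive unit intervals of $[q,q+T]$.

*The mappings over the layout.* For a set $A$ of sites, let $g_A:R^d\to R^n$ have a wire on each $U_z$ with $z\in A$, and the value $e$ elsewhere. We define $F^i$ on $\Sigma=[0,q]^d\times[q,q+T]$ so that at each integer time it equals $\pi_ig_A$, where $A$ is the set then occupied by party $i$.

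In a round, party $i$ uses $G^{i,s}$ over each switch, where $s$ records which of the two sites it occupies before and after the round. Over all other sites $F^i$ is constant in time. In phases 2 and 4, $F^i$ is interpolated linearly in time. These pieces agree on their common boundaries.

The tuple of states at every switch is admissible, so $F$ has no zero in phases 1 and 3. Consider the cell over a site $z$ in phase 2. If $z\in S$, then $F$ is a wire, constant in time. If some party does not occupy $z$ after the step, then the components of $F$ in that party's set $P_i$ equal 1. In the remaining case $z$ is a loose end. The same argument applies to phase 4, with $S'$ in place of $S$.

*The extension.* Outside $\Sigma$ we define $F$ from $S'$ alone, and put $F^i=\pi_iF$. Let
$$h(y_1,t)=\max\{0,\min\{y_1,\ 2q-y_1,\ t,\ D-t\}\}.$$
On $[0,D]^n\setminus\Sigma$ put
$$F(y,t)=g_{S'}(h(y_1,t),y_2,\dots,y_d),\tag{6.1}$$
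except on $U_0\times[0,q]$. There the right side of (6.1) equals $e$, because $0\notin S'$, and we put $F(y,t)=g_{\{0\}}(y)$ instead.

On the bottom and top faces of $\Sigma$ we have $h=y_1$, so the new values are $g_{S'\cup\{0\}}$ and $g_{S'}$ respectively. On its lateral faces they are $e$. Thus the extension is continuous, and it has no zero. On the boundary of $[0,D]^n$ it equals $e$, except for one wire on $U_0\times\{0\}$.

Define $\Phi_j(x)=\min\{1,x_j+1\}$, and let $\Omega_0=[-2,1]^d\times[-2,0]$. Put $F=\Phi$ on the part of $\Omega$ outside $[0,D]^n\cup\Omega_0$; some component of $\Phi$ equals 1 at each point there.

On $\operatorname{bd}\Omega_0$, the mapping $\Phi$ has degree 1, and it equals $e$ on $U_0\times\{0\}$. Placing a wire on this cube makes the degree zero, by Lemma 5.1(b). The resulting boundary mapping has a zero-free Lipschitz extension to $\Omega_0$, independent of $m$ and of the instance. We take it as $F$ on $\Omega_0$.

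Each $F^i$ is now continuous on $\Omega$. It is built from finitely many types of bounded Lipschitz pieces and from the 1-Lipschitz function $h$, and the types do not depend on $m$. This gives (i). On $\operatorname{bd}\Omega$ we have $F^i=\pi_i\Phi$, which gives (ii).

By compactness, the zero-free pieces have norm at least some constant $c\in(0,1]$. Hence a point with $\|F(x)\|<c$ lies in the cell of a loose end, in phase 2 or phase 4. Since $F=e$ on the lateral boundaries of these cells, the point determines the cell. This gives (iii). Q.E.D.

## 7. THE COMMUNICATION COMPLEXITY OF A FIXED POINT

We use one elementary observation. Let $G$ be a $\Lambda$-Lipschitz mapping from a cube into $R^n$. Suppose that each $G_j$ is nonpositive on the lower $j$-th face and nonnegative on the upper one. If $0<\lambda\Lambda\le1$, then $x-\lambda G(x)$ maps the cube into itself. Indeed, $-\lambda G_j(x)$ is at most the distance from $x$ to the upper face, and $\lambda G_j(x)$ is at most the distance to the lower face.

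**Theorem 7.1.** Fix $n$ and $K>1$. The deterministic and the randomized complexity are both $\Theta(\varepsilon^{1-n})$ for each of the following problems:

(a) problem (P), if $n\ge3$ and $|P_i|\le n-2$ for every $i$;

(b) problems (M) and (C), if $n\ge2$.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the kit of Lemma 5.3 in case (a) and that of Lemma 5.4 in case (b), and apply Lemma 6.1. Choose a constant $\lambda>0$ with
$$2\lambda\Lambda\le\min\{1,K-1\},\qquad \lambda\Lambda^2\le c/2.$$
On $\Omega$ define
$$\begin{aligned}
f(x)&=x-\lambda F(x)&&\text{for (P)},\\
f^i(x)&=x-2\lambda F^i(x)&&\text{for (M)},\\
f^i(x)&=x-\lambda F^i(x)&&\text{for (C)}.
\end{aligned}$$
These are $K$-Lipschitz mappings of $\Omega$ into itself. Each party can form its own input; in (P) this is because the kit is separated.

In (P) and (M) we have $x-f(x)=\lambda F(x)$. In (C),
$$x-f(x)=\lambda F^2(x)+\lambda F^1(x-\lambda F^2(x)),$$
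which differs from $\lambda F(x)$ by at most $\lambda^2\Lambda^2\le\lambda c/2$. In all cases, therefore, $\|x-f(x)\|<\lambda c/2$ implies $\|F(x)\|<c$.

Transfer the mappings to $C^n$ by the homothety from $\Omega$. This preserves Lipschitz constants and multiplies displacements by $2/(D+2)$. If $\varepsilon<\lambda c/(D+2)$, then every $\varepsilon$-fixed point determines a loose end. Since $D=O(m)$, this condition holds for a power of two $m$ of order $1/\varepsilon$. By Theorem 4.4, the randomized complexity is at least a constant times $m^{n-1}$. Q.E.D.

For the remaining partitions we use the following theorem of Karchmer and Wigderson [13]. Party 1 holds a simple path from 1 to $k$ in the complete graph on $I(k)$. Party 2 holds a colouring $\chi:I(k)\to\{-1,1\}$ with $\chi(1)=-1$ and $\chi(k)=1$. Then the deterministic complexity of finding an edge of the path whose ends have different colours is $\Omega(\log^2k)$.

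**Theorem 7.2.** Fix $n\ge3$ and $K>1$. If one party holds $n-1$ components, then the deterministic complexity of (P) is $\Theta(\log^2(1/\varepsilon))$.

*Proof.* The upper bound is Theorem 3.2. For the lower bound let $P_1=I(n-1)$. Repeating its last vertex if necessary, write the path as $v_1,\dots,v_k$. Divide $[-1,1]$ into consecutive intervals $J_0,\dots,J_{2k}$ of equal length. Put $a(r)=1$ for odd $r$ and $a(r)=2$ for even $r$.

Party 1 defines a curve $\gamma:[-1,1]\to R^d$ by requiring
$$\gamma_{a(r)}(t)=\frac{v_r}{2k}\quad\text{on }J_{2r-2}\cup J_{2r-1}\cup J_{2r}\qquad(r\in I(k)).$$
These two coordinates are interpolated linearly in the gaps and continued as constants at the ends. All other coordinates are zero.

Party 2 chooses a $4k$-Lipschitz function $\tilde\chi:R\to[-1,1]$ with $\tilde\chi(v/(2k))=\chi(v)$. It puts
$$\beta(y,t)=\tilde\chi(y_{a(r)})\ \text{ for }t\in J_{2r-1},\qquad \beta(y,-1)=-1,\qquad\beta(y,1)=1,$$
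and interpolates linearly in $t$ on the intervals of even index.

The mapping $G(y,t)=(y-\gamma(t),\beta(y,t))$ is $7k$-Lipschitz and has the signs required above on the faces of $C^n$. With $\lambda=\min\{1,K-1\}$, the mapping $f(x)=x-\lambda G(x)/(7k)$ therefore belongs to $\mathcal F$.

Suppose that $\varepsilon\le\lambda/(70k^2)$, and let $(y,t)$ be an $\varepsilon$-fixed point. Then $\|G(y,t)\|\le1/(10k)$, and hence $|\beta(\gamma(t),t)|<1$. This is possible only if $t\in J_{2r}$ for some $r\in I(k-1)$ with $\chi(v_r)\ne\chi(v_{r+1})$. Party 1 can name this edge with $O(\log k)$ further bits. Taking $k$ of order $\varepsilon^{-1/2}$ completes the proof. Q.E.D.

**Remark 7.3.** Theorems 7.1 and 7.2 cover every partition for $n\ge3$. The last proof uses two coordinates besides $t$. We do not know whether Theorem 3.2 is optimal for $n=2$.

## 8. TWO APPLICATIONS

By Theorem 3.2, one component needs only $O(\log(1/\varepsilon))$ evaluations when the others are known. For $n\ge4$, no comparable saving is possible for two components.

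**Corollary 8.1.** Let $n\ge4$. Suppose that a randomized algorithm is given $f_1,\dots,f_{n-2}$ completely, and finds an $\varepsilon$-fixed point of every $f\in\mathcal F$ with probability at least $2/3$. Then, in the worst case, it makes $\Omega(\varepsilon^{1-n}/\log(1/\varepsilon))$ evaluations of $(f_{n-1},f_n)$.

*Proof.* Use the instances in the proof of Theorem 7.1(a), with $P_1=I(n-2)$ and $P_2=\{n-1,n\}$. Party 1 runs the algorithm. It can answer evaluations outside $\Sigma$ by itself. For an evaluation inside $\Sigma$, it names the site and the step with $O(\log m)$ bits. Party 2 replies with its occupation of that site, and of its partner if there is one, before and after the step. These $O(1)$ bits determine the required values exactly. At the end party 1 announces a loose end. The assertion follows from Theorem 4.4. Q.E.D.

Next consider the two-party Sperner problem of [6]. Take the standard simplex with $a+b$ vertices, with its regular triangulation of mesh $1/N$. A Sperner colouring gives each vertex $x$ of the triangulation a colour $j$ with $x_j>0$. Party 1 knows the vertices having each of the first $a$ colours, and party 2 knows those having each of the last $b$ colours. They must find a simplex with all colours.

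**Corollary 8.2.** For fixed $a,b\ge3$, the randomized complexity of this problem is $\Omega(N^{a+b-3})$.

*Proof.* Apply Theorem 7.1(a) with $n=a+b-2$ and parts of sizes $a-1$ and $b-1$. Apply fixed bi-Lipschitz changes of coordinates in the two factors. The problem then concerns a Lipschitz mapping $(f',f'')$ of a product of two simplices, with $a$ and $b$ vertices, into itself. Party 1 holds $f'$ and party 2 holds $f''$.

Write a vertex of the triangulation as $((1-\theta)\xi,\theta\eta)$, with $\xi$ and $\eta$ in these two simplices. When $\xi$ or $\eta$ is undetermined, use a fixed point of the corresponding simplex. If $\theta<1/2$, party 1 gives the vertex a colour $j$ with $\xi_j>0$ and $f'_j(\xi,\eta)\le\xi_j$. Such a colour exists because both vectors have coordinate sum 1. If $\theta\ge1/2$, party 2 proceeds in the same way with $\eta$, $f''$ and the last $b$ colours. This is a Sperner colouring.

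On a simplex with all colours we have $\theta=1/2+O(1/N)$, so $(\xi,\eta)$ varies by $O(1/N)$. At any of its vertices, all coordinates of $f'-\xi$ and of $f''-\eta$ are at most $O(1/N)$. Both vectors have coordinate sum zero. Hence $(\xi,\eta)$ is an $O(1/N)$-fixed point, and Theorem 7.1 gives the bound. Q.E.D.

In particular, polynomial communication is necessary already in dimension five, the first dimension not covered by the polylogarithmic protocol of [6].
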